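\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{times,amsmath,amssymb,algorithm,algorithmic}
\let\proof\relax \let\endproof\relax
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ind}{\mathbf{1}}

\title{\LARGE \bf Inventory Control with Quasi-Hyperbolic Discounting:\\ Polynomial Time with Linear Costs, PPAD-Hard with a Fixed Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A manager with Quasi-Hyperbolic (QH) discounting who anticipates her own future choices follows a Markov Perfect Equilibrium (MPE). Even in the textbook stochastic inventory problem, the shape of an MPE has been unknown, and the available learning method is only guaranteed to find one if it happens to converge. We solve this problem for every demand distribution, capacity, and degree of present bias. With linear ordering costs, there is always an MPE of a simple monotone form, which we call a ladder, and we compute one exactly in polynomial time. It earns at least as much as a naive manager, and it can be learned from a number of demand samples that does not grow with the capacity once rewards are normalized. We then show that a fixed ordering cost makes computing an MPE PPAD-hard, even with one product, i.i.d.\ demand, and concave profit. Thus, the classical base-stock theory has an efficient counterpart under present bias, while the $(s,S)$ theory has none unless PPAD is solvable in polynomial time.
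\end{abstract}

\section{Introduction}

Under QH discounting \cite{PP,Laib}, rewards $0,1,2,\ldots$ periods ahead receive the weights $1,\sigma\gamma,\sigma\gamma^2,\ldots$. When $\sigma<1$, a plan that is optimal today may be abandoned tomorrow. An agent who foresees this needs a stationary policy from which none of her selves wishes to deviate. Such a policy is an MPE. One exists in every finite Markov Decision Process (MDP), provided it may randomize \cite{Nowak}.

Inventory control is a natural test for this concept, since stock is paid for now and part of its benefit comes later. For $\sigma=1$, the problem has two well-known answers. With linear ordering costs, a base-stock policy is optimal: always order up to one level \cite{Vein65}. With an additional fixed cost per order, an $(s,S)$ policy is optimal under standard convexity or unimodality conditions \cite{Scarf,Vein66}.

Present bias changes the picture even in very small examples. Eshwar, Motwani, Roy, and Thoppe \cite{Esh} proposed a model-free critic-actor method and showed that its limit, if there is one, is an MPE. On an inventory system with capacity two, their runs ended at three different MPEs. All three were randomized, and all three earned more than a naive manager. This raises several questions. What replaces the base-stock policy at larger capacities? Can it be found by an algorithm that always succeeds, and does so quickly? Is the advantage over the naive manager a general fact?

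There are two obstacles. First, the value of a state jumps when the preferred action changes, so the usual contraction argument fails. Second, information flows in both directions along the stock axis. The value of a high stock depends on behavior at low stocks, which demand leads to. Behavior at low stocks depends on the value of high stocks, which ordering leads to. Hence, no induction over the states applies directly.

Earlier work does not resolve these issues. The existence theorems in \cite{Nowak,BHWZ} rest on fixed-point arguments, and \cite{CW26} studies policy iteration for an entropy-regularized problem. The closest structural results concern savings. They include step-function equilibria \cite{KS}, equilibria with lotteries \cite{CE}, and constructions for deterministic continuous-time models \cite{CWer}. We know of no polynomial-time algorithm for the stochastic inventory problem. In the other direction, stationary equilibria of stochastic games are PPAD-hard \cite{DGZ,JMS}, but those reductions design the transition graph freely. In an inventory problem, one demand distribution generates the entire graph.

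We make three contributions. First, for linear ordering costs, we prove that a \emph{ladder} MPE exists and compute one exactly in polynomial time. The proof replaces the high-dimensional fixed-point problem by a sequence of scalar equations. It allows stock-dependent demand and spoilage. Second, we show that ladder MPEs dominate naive behavior and can be learned at a capacity-free rate. Third, we prove that a fixed ordering cost makes the problem PPAD-hard for all rational $\sigma,\gamma\in(0,1)$.

\section{Setup, Goal, Algorithm, and Main Results}

\subsection{Setup and Goal}

Fix $\sigma,\gamma\in(0,1)$ and a capacity $M$. Intervals such as $[a,b]$ consist of integers whenever they refer to stock. At stock $x\in[0,M]$, the manager raises the stock to a level $y\in[x,M]$ and receives
\[
 r(x,y)=\phi(x)+g(y)-K\ind\{y>x\}.
\]
The next stock has a law $P(y,\cdot)$ supported on $[0,y]$. This form also describes irreversible investment under random depreciation. We use two special cases.

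In the \emph{concave model}, the next stock is $(y-D)^+$ for i.i.d.\ demands $D$. Further, $\phi(x)=cx$ and $g(y)=G(y)-cy$, where $c\ge0$ is the unit cost and the one-period profit $G$ is concave. The \emph{linear model}, used in \cite{Esh}, is the concave model with $K=0$ and
\[
 G(y)=p\,\bE\min\{y,D\}-h\,\bE(y-D)^+,\quad p,h\ge0.
\]

Let $V_\pi$ be the exponentially $\gamma$-discounted value of a stationary policy $\pi$. Its QH Q-value function is
\[
 Q_\pi(x,y)=r(x,y)+\sigma\gamma (PV_\pi)(y).
\]
We call $\pi$ an $\epsilon$-MPE if, at every $x$, each level that it uses comes within $\epsilon$ of $\max_{y\ge x}Q_\pi(x,y)$. An MPE is a $0$-MPE. Our goal is to describe, compute, and learn one. Inputs are explicit tables of rational numbers, and $\|\cdot\|$ is the $\ell_\infty$ norm.

Define
\[
 H=g+\sigma\gamma P\phi,\qquad \kappa=-(1-\sigma)g,
\]
and let $S$ be the largest maximizer of $H$. Consider sets $\cR\subseteq\cT\subseteq[S,M]$ with $S\in\cT$ and $M\in\cR$. We call their elements \emph{tops} and \emph{targets}, respectively. Let $t(x)$ be the first target and $R(x)$ the first top at or above $x$. States with the same top form a \emph{block}.

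A \emph{ladder policy} uses only the levels $t(x)$ and $R(x)$ at state $x$. Its lottery depends on $x$ only through $t(x)$, and the mean of $g(y)$ under this lottery is nonincreasing in $x$. The choice $\cR=\cT=[S,M]$ gives a base-stock policy.

\subsection{Ladder Algorithm}

With $(\cT,\cR)$ we associate the following linear system in the vectors $m$ and $z$:
\begin{subequations}\label{e:sys}
\begin{align}
 &m\text{ is nonincreasing},\quad m(x)=m(R(x)),\label{e:sysa}\\
 &z\text{ is nondecreasing},\quad z(x)=z(t(x)),\label{e:sysb}\\
 &\kappa(t(x))\le z(x)\le\kappa(R(x)),\label{e:sysc}\\
 &H+\gamma P(m+z)\le m,\text{ with equality on }\cT.\label{e:sysd}
\end{align}
\end{subequations}
The difficulty is to find sets for which it is feasible.

Suppose that $P(y,y)>0$ for all $y$ and that numbers $w(x)$, $x<a$, have been fixed. For a real \emph{level} $\ell$, put $W_\ell=w$ below $a$. For $b=a,\ldots,M$ in turn, put
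\begin{equation}\label{e:fill}
 W_\ell(b)=\min_{y\ge b}\frac{\ell-H(y)-\gamma\sum_{x<b}P(y,x)W_\ell(x)}{\gamma\sum_{x=b}^{y}P(y,x)}.
\end{equation}
Define the \emph{slack} and its minimum by
\[
 s_\ell(x)=W_\ell(x)-\ell-\kappa(x),\quad
 \psi(\ell)=\min_{x\ge\max\{a,S\}}s_\ell(x).
\]
Algorithm~\ref{alg} builds the blocks from the bottom up. Here $\Gamma=\max\{\|H\|,\|\kappa\|\}$.

\begin{algorithm}[t]
\caption{Ladder construction}\label{alg}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} $H,\kappa,P,\gamma$, and a tolerance $\eta\in(0,1)$
\STATE Use $(1-\eta)P+\eta I$ in place of $P$ in \eqref{e:fill}
\STATE $a\gets0$,\quad $\bar\ell\gets\lceil2\Gamma/(1-\gamma)\rceil$,\quad $\cT,\cR\gets\emptyset$
\WHILE{$a\le M$}
\STATE Find $\ell\le\bar\ell$ with $0\le\psi(\ell)\le\eta$ by bisection
\STATE $R\gets$ the largest $x\ge\max\{a,S\}$ with $s_\ell(x)\le\eta$
\STATE Fix $w=W_\ell$ on $[a,R]$ and add $R$ to $\cR$
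\STATE Add to $\cT$ each $x\in[a,R]$ such that $x=M$ or $W_\ell(x)<W_\ell(x+1)$
\STATE $a\gets R+1$,\quad $\bar\ell\gets\ell$
\ENDWHILE
\STATE Solve \eqref{e:sys} with the original $P$
\STATE At each $x$, mix $t(x)$ and $R(x)$ so that $\kappa$ has mean $z(x)$; use $t(x)$ if $\kappa(t(x))=\kappa(R(x))$
\end{algorithmic}
\end{algorithm}

\subsection{Main Results}

Our positive results use two assumptions.
\begin{itemize}
\item[$\mathcal A_1$] \textbf{No fixed cost:} $K=0$.
\item[$\mathcal A_2$] \textbf{Costly surplus:} $g$ is nonincreasing on $[S,M]$.
\end{itemize}
Assumption $\mathcal A_2$ always holds in the concave model. There, $H-g$ is nondecreasing, so $S$ is at least the largest maximizer of the concave function $g$.

\begin{theorem}\label{th:main}
Under $\mathcal A_1$ and $\mathcal A_2$, the following hold.
\begin{enumerate}
\item[(i)] A ladder MPE exists.
\item[(ii)] For rational data and a suitable $\eta$ of polynomial bit size, Algorithm~\ref{alg} returns an exact ladder MPE in polynomial time.
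\item[(iii)] Suppose $P(y,y)>0$ for all $y$. Compute $W_0$ from \eqref{e:fill} with $a=0$ and $\ell=0$. Let $R_1$ be the largest minimizer of $W_0-\kappa$ on $[S,M]$. Some ladder MPE has the lowest block $[0,R_1]$, on which
\begin{align*}
 m&=\tfrac{\gamma}{1-\gamma}\,[\kappa(R_1)-W_0(R_1)],\\
 z(x)&=\kappa(R_1)+W_0(x)-W_0(R_1).
\end{align*}
Its targets in this block are the $x$ with $x=M$ or $W_0(x)<W_0(x+1)$.
\item[(iv)] In the concave model, from every $x\le S$, the MPEs in (i)--(iii) earn at least as much as a naive manager, in both exponential and QH value.
\end{enumerate}
\end{theorem}

A naive manager maximizes $r(x,y)+\sigma\gamma(PV^*)(y)$ in every period, where $V^*$ is the optimal exponential value. We break her ties toward larger orders.

\begin{remark}
The stock never leaves the lowest block. So (iii) gives the entire behavior of a system that starts empty in $O(M^2)$ arithmetic operations, with no iteration.
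\end{remark}

One might hope for an MPE that randomizes between just two base-stock levels. This is not possible in general.

\begin{proposition}\label{pr:rand}
For all $\sigma,\gamma$, and $M$, there is a linear model in which every MPE, at every $x<M$, orders nothing with probability strictly between $0$ and $1$.
\end{proposition}

\begin{theorem}\label{th:learn}
In the linear model, let $C=(p+h+c)M$, which bounds $|r|$. Apply Algorithm~\ref{alg} to the empirical law of
\[
 n\ge\frac{72\,C^2\log(2/\delta)}{(1-\gamma)^4\epsilon^2}
\]
independent observations of $\min\{D,M\}$. With probability at least $1-\delta$, the output is an $\epsilon$-MPE of the true model.
\end{theorem}

Our last result shows that $\mathcal A_1$ cannot be dropped.

\begin{theorem}\label{th:hard}
Fix rational $\sigma,\gamma\in(0,1)$. Computing an MPE of the concave model with $K>0$ is PPAD-hard, even when $c=0$ and $G$ is strictly concave.
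\end{theorem}

\begin{remark}
Irrational numbers play no role here. Fix the optimal actions of some MPE at each state, and let $q(x)$ be their common Q-value. The equilibrium conditions are then linear in $q$, $V$, and the mean immediate reward $\bar r$, because $\sigma V=q-(1-\sigma)\bar r$. So a rational MPE of polynomial size always exists.
\end{remark}

\section{Our Algorithm Design}

Let $K=0$. For a policy $\pi$, put $w=\sigma(V_\pi-\phi)$ and $U=H+\gamma Pw$. Then $Q_\pi(x,y)=\phi(x)+U(y)$. Since $\sigma(g+\gamma PV_\pi)=U+\kappa$, policy evaluation becomes
\begin{equation}\label{e:eval}
 w(x)=\sum_y\pi(y|x)\,[H+\gamma Pw+\kappa](y).
\end{equation}
For a fixed $\pi$, this is a contraction and has one solution. At an MPE, it reads $w=m+z$. Here $m(x)=\max_{y\ge x}U(y)$, and $z(x)$ is the mean of $\kappa$ under $\pi(\cdot|x)$. This is a form of the QH Bellman equation of Harris and Laibson \cite{HL}. Conversely, we have the following.

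\begin{proposition}\label{pr:cert}
If $(m,z)$ solves \eqref{e:sys}, then the last step of Algorithm~\ref{alg} gives a ladder MPE, and its $w$ equals $m+z$.
\end{proposition}

Our idea is to choose $w$ first, so as to create ties in $U$, and to read off the lotteries afterwards. Recursion \eqref{e:fill} raises $w$ uniformly on the remaining states until some $U(y)$ reaches $\ell$. It freezes $w$ up to that $y$ and continues above it. This is the progressive filling familiar from max-min fair allocation \cite{BG}.

The lottery at $x$ needs one optimal level with $\kappa\le z(x)$ and another with $\kappa\ge z(x)$. Nonnegative slack supplies the first. The second seems to require knowing the rest of the equilibrium. However, the filled function is nondecreasing, so one state with zero slack serves all the states below it. Finding such a state is the scalar equation $\psi(\ell)=0$.

A later block must also not be more attractive than an earlier one. For this reason we always fill up to $M$, although we keep only the part up to $R$. The discarded part proves that the next scalar equation has a root below the current level. The algorithm therefore never backtracks.

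A fixed cost adds a second kind of tie, between ordering and not ordering. A state near such a tie behaves like a rectifier gate, and demand carries its output to higher states. Two numbers flow back down: the value of the best order, and the lottery used when two orders are equally good. Two feedback variables are enough for PPAD-hardness \cite{Mehta}, a fact also exploited for tree polymatrix games in \cite{DFS}. Our task is to wire the gates using a single demand law while keeping the profit concave.

\section{Proofs}

\subsection{Proof of Proposition~\ref{pr:cert}}

The lottery exists by \eqref{e:sysc} and defines a ladder policy by \eqref{e:sysb}. Put $U=H+\gamma P(m+z)$. By \eqref{e:sysa} and \eqref{e:sysd}, $U(t(x))=U(R(x))=m(x)$. Hence $m+z$ solves \eqref{e:eval}, and $Q_\pi(x,y)=\phi(x)+U(y)$. Finally, $U(y)\le m(y)\le m(x)$ for every $y\ge x$. \hfill$\square$

\subsection{Proof of Theorem~\ref{th:main}}

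Call $x\ge a$ a \emph{jump} if $x=M$ or $W_\ell(x)<W_\ell(x+1)$. Write $U_\ell=H+\gamma PW_\ell$.

\begin{lemma}\label{l:fill}
Suppose $P(y,y)\ge\eta>0$ for all $y$.
\begin{enumerate}
\item[(a)] On $[a,M]$, $W_\ell$ is nondecreasing and $U_\ell\le\ell$.
\item[(b)] $U_\ell(x)=\ell$ at every jump $x$.
\item[(c)] If $a=0$, the first jump is $S$.
\item[(d)] $\psi$ is Lipschitz with constant $\Lambda=1+(2/(\gamma\eta))^{M+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
$W_\ell(b)$ is the largest constant that can be placed on $[b,M]$ subject to the constraints $U(y)\le\ell$, $y\ge b$. The same constant is admissible at step $b+1$. Also, $U_\ell(b)$ depends only on values up to $b$. This gives (a).

If a constraint $y>b$ is tight at step $b$, it is tight for the same constant at step $b+1$. Then $W_\ell(b+1)=W_\ell(b)$. At a jump, the tight constraint is therefore $y=b$, which gives (b).

For $a=0$, the constraints tight at the first step are the maximizers of $H$. Thus $W_\ell$ is constant on $[0,S]$. All constraints above $S$ are strict for this constant, which gives (c).

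By \eqref{e:fill}, the Lipschitz constants of the $W_\ell(b)$ satisfy $L_b\le(1+\max_{x<b}L_x)/(\gamma\eta)$. This gives (d).
\end{proof}

\emph{The bisection succeeds.} We claim that $\psi(\bar\ell)\ge0$ at the start of every round. In the first round,
\[
 W_{\bar\ell}(0)=(\bar\ell-\max H)/\gamma\ge\bar\ell+\Gamma,
\]
so the claim follows from (a). In a later round, \eqref{e:fill} at level $\bar\ell$ reproduces the previous round's values. Their slacks above the previous top exceed $\eta$.

Next, let $\ell\le\bar\ell$ and $\psi(\ell)\ge0$. Earlier blocks have levels at least $\ell$ and nonnegative slacks. Together with (c), this gives $W_\ell\ge\ell-\Gamma$ on all of $[0,M]$. Hence
\[
 \ell\ge U_\ell(M)\ge-\Gamma+\gamma(\ell-\Gamma),
\]
so $\ell\ge-2\Gamma/(1-\gamma)$. Below this value, $\psi$ is negative.

Use one dyadic grid of spacing at most $\eta/\Lambda$ for all rounds. Bisection yields adjacent grid points $\ell^-<\ell$ with $\psi(\ell^-)<0\le\psi(\ell)$. By (d), $\psi(\ell)\le\eta$. Monotonicity of $\psi$ is not needed.

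\emph{The output nearly solves \eqref{e:sys}.} By $\mathcal A_2$, $\kappa$ is nondecreasing on $[S,M]$. If $R<M$, then $s_\ell(R+1)>\eta\ge s_\ell(R)$, so $R$ is a jump. Thus $\cR\subseteq\cT$, and $\min\cT=S$ by (c). On the block $[a,R]$, set
\[
 m(x)=\ell,\qquad z(x)=\min\{W_\ell(x)-\ell,\ \kappa(R)\}.
\]
The levels do not increase, so \eqref{e:sysa} holds. For $x\in[a,R]$,
\begin{multline*}
 \kappa(t(x))\le W_\ell(t(x))-\ell=W_\ell(x)-\ell\\
 \le W_\ell(R)-\ell\le\kappa(R)+\eta.
\end{multline*}
This gives \eqref{e:sysc} and $\|m+z-w\|\le\eta$. Condition \eqref{e:sysb} holds inside a block by (a), and between blocks by \eqref{e:sysc}. By (a) and (b), condition \eqref{e:sysd} for the original $P$ is violated by at most $\eta(1+2\|w\|)$. Here $\|w\|\le3\Gamma/(1-\gamma)+2$.

\emph{Part (i).} Let $\eta\to0$ along a sequence on which $(\cT,\cR)$ is constant and $(m,z)$ converges. The limit solves \eqref{e:sys}, and Proposition~\ref{pr:cert} applies.

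\emph{Part (ii).} For given $(\cT,\cR)$, minimize the largest violation of \eqref{e:sysd} subject to \eqref{e:sysa}--\eqref{e:sysc}. This linear program has polynomial size and does not involve $\eta$. Its optimum is therefore either zero or at least $2^{-q}$, for a fixed polynomial $q$ in the input size \cite{Schr}. Choose $\eta$ so that the violation bound above is less than $2^{-q}$. Then \eqref{e:sys} is feasible for the computed sets, and it can be solved in polynomial time.

There are at most $M+1$ rounds, each with polynomially many bisection steps. Every vector $W_\ell$, including its stored part, solves a triangular linear system. The entries of this system come directly from the input, $\eta$, and grid points. By Cramer's rule, all numbers that occur have polynomial size.

\emph{Part (iii).} When the diagonal of $P$ is positive, $\psi$ is continuous without perturbing $P$. We may then take exact roots, and the argument above solves \eqref{e:sys} with tolerance zero. In the first round, $W_\ell=W_0+\ell/\gamma$, since the rows of $P$ sum to one. So $\psi(\ell)=\psi(0)+\ell(1-\gamma)/\gamma$, and its root gives the stated formulas.

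\emph{Part (iv).} Put $H_1=g+\gamma P\phi$ and $v=V^*-\phi$. Then $v(x)=\max_{y\ge x}[H_1+\gamma Pv](y)$. Thus $v\le\max H_1/(1-\gamma)$, with equality up to the largest maximizer of $H_1$. That maximizer is at least $S$, since $H_1-H$ is nondecreasing. The naive manager maximizes $H+\sigma\gamma Pv$, so from $[0,S]$ she always orders up to $S$. By \eqref{e:eval}, her $w$ equals $(H(S)+\kappa(S))/(1-\gamma)$ there.

For a solution of \eqref{e:sys}, $w$ is also constant on $[0,S]$, and
\[
 w(0)=m(S)+z(S)\ge H(S)+\gamma w(0)+\kappa(S).
\]
So its $w(0)$ is at least the naive one. For both policies, the exponential value is $\phi(x)+w(0)/\sigma$ and the QH value is $\phi(x)+H(S)+\gamma w(0)$. \hfill$\square$

\subsection{Proof of Proposition~\ref{pr:rand}}

Let $D$ be $0$ or $M$ with equal probability, and let $p=2c>0$. Then $H(y)=-\alpha y$ and $\kappa(y)=ky$, where $\alpha=(h-\sigma\gamma c)/2$ and $k=(1-\sigma)h/2$. As $h$ increases from $\sigma\gamma c$, the ratio $\lambda=2\alpha/(\gamma k)$ rises continuously from $0$ to above $1$. Choose $h$ so that $1-1/M<\lambda<1$.

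Take any MPE, and let $\bar y(x)$ be its mean level at $x$. Then $w=m+k\bar y$ and $U(y)=-\alpha y+\gamma w(y)/2+\text{const}$. Suppose that $d=m(x+1)-m(x)<0$. Then $U(x)=m(x)$ and $\bar y(x)=x$. Hence
\[
 d\ge U(x+1)-U(x)\ge-\alpha+\gamma(d+k)/2.
\]
Since $\lambda<1$, this forces $d>0$, a contradiction. So $m$ is constant and equals $U(M)$. For $x<M$,
\[
 0\ge U(x)-U(M)=\tfrac{\gamma k}{2}\,[\bar y(x)-x-(1-\lambda)(M-x)].
\]
Thus $\bar y(x)<x+1$, and $y=x$ has positive probability. It is therefore optimal, so the display is an equality. This gives $\bar y(x)>x$. \hfill$\square$

\subsection{Proof of Theorem~\ref{th:learn}}

Learning inventory policies from demand samples is classical for $\sigma=1$ \cite{LRS}. The point here is that a ladder MPE has a value function of bounded variation.

Use hats for the empirical model and $F$ for the distribution function of demand. By the Dvoretzky--Kiefer--Wolfowitz inequality \cite{Mass},
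\[
 \max_{d<M}|\hat F(d)-F(d)|\le\Delta:=\epsilon(1-\gamma)^2/(12C),
\]
except with probability $2e^{-2n\Delta^2}\le\delta$. For every vector $V$,
\[
 (PV)(y)=V(0)+\sum_{x<y}F(y-1-x)[V(x+1)-V(x)].
\]
Taking $V(x)=x$ gives $\|\hat r-r\|\le C\Delta$.

For the output policy, $\sigma\hat V=\sigma\phi+m+z$ is a sum of three monotone functions. Their ranges have lengths at most $C$, $2C/(1-\gamma)$, and $2C$. So $\sigma\|(\hat P-P)\hat V\|\le5C\Delta/(1-\gamma)$. Put $E=6C\Delta/(1-\gamma)$. Subtracting the two evaluation equations gives $\sigma\|\hat V-V\|\le E/(1-\gamma)$. Hence
\[
 \|\hat Q-Q\|\le E+\gamma E/(1-\gamma)=\epsilon/2.
\]
The policy is greedy for $\hat Q$, so it is an $\epsilon$-MPE. \hfill$\square$

\subsection{Proof of Theorem~\ref{th:hard}}

\emph{Step 1: The source problem.} A \emph{linear circuit} uses rational constants, addition, maximum, and multiplication by rational constants. Mehta \cite{Mehta} proved that it is PPAD-hard to find a fixed point of a map $\Phi$ of the unit square into itself that is given by such a circuit.

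It suffices to find $v$ with $\|\Phi(v)-v\|<2^{-q}$, for a suitable polynomial $q$ in the circuit size (see also \cite{EY}). Indeed, fix the branch taken by each maximum at $v$, and minimize the residual over the points that take those branches. This is a linear program of polynomial size, so its optimum must be zero.

A \emph{network} with inputs $\zeta_1,\zeta_2$ is a recursion
\begin{equation}\label{e:net}
 \zeta_j=\Big(\beta_j-\sum_{i<j}A_{ji}\zeta_i\Big)^+,\quad A_{ji}\ge0,\quad 3\le j\le n.
\end{equation}

\begin{lemma}\label{l:net}
Let a linear circuit $\Psi$ map the real square $[0,Z]^2$ into the unit square. In polynomial time, one can build a network whose last two values equal $\Psi(\zeta_1,\zeta_2)$ on this square, with $0\le\zeta_j\le1$ for $j\ge3$. The number $n$ does not depend on $Z$ or on the constants in $\Psi$.
\end{lemma}

\begin{proof}
Use $\max\{a,b\}=a+(b-a)^+$ to write $\Psi$ as a sequence of units. Each unit is the positive part of an affine function of the inputs and the earlier units. The two outputs are units as well. Compute a bound $B$ on all inputs and units.

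For each input or unit $e$, the network stores both $e/B$ and $1-e/B$. For an input, it computes the latter first. Any affine function of earlier signals can be written with nonpositive coefficients on these stored values, as \eqref{e:net} requires. Finally, an output is recovered as $e=(B-B(1-e/B))^+$.
\end{proof}

Let $\mathrm{cl}$ be the coordinatewise projection onto the unit square. We will take $\Psi=\Phi\circ\mathrm{cl}\circ L$, with an affine map $L$ to be specified. This already fixes $n$.

\emph{Step 2: Equilibrium equations.} Let $c=0$ and $g(0)=0$. Let $f$ be the law of $D$, and put $\rho=\sum_{k\ge1}\gamma^kf^{*k}$, where $f^{*k}$ is the $k$-fold convolution. For a policy $\pi$ with value $V$, define
\begin{gather*}
 b(y)=\gamma(PV)(y)-\gamma(PV)(0),\\
 u=g+\sigma b,\qquad \xi=V-g-\gamma PV.
\end{gather*}
Then $Q_\pi(x,y)=u(y)-K\ind\{y>x\}+\text{const}$, and
\begin{multline}\label{e:xi}
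 \xi(x)=\sum_{y>x}\pi(y|x)\big[u(y)-K-u(x)\\
 +(1-\sigma)(b(y)-b(x))\big].
\end{multline}
Also, $\gamma PV=\sum_{k\ge1}\gamma^kP^k(g+\xi)$, and $P^k(y,x)=f^{*k}(y-x)$ for $1\le x\le y$. Therefore
\begin{equation}\label{e:b}
 b(y)=\sum_{d<y}\rho(d)\,[g(y-d)+\xi(y-d)-\xi(0)].
\end{equation}

\emph{Step 3: A baseline instance.} The numbers $a_j=2nj^2+j$, $1\le j\le n$, have distinct positive differences. Indeed, $a_j-a_i$ determines $j-i$ by reduction modulo $2n$, and then determines $j+i$.

Take a multiple $N$ of $4$ that is at least $a_n^2$, exceeds a large constant, and is polynomial in $n$. The symbols $O,\Theta,o$ refer to $N\to\infty$, with constants depending only on $\sigma,\gamma$. Put
\[
 d_j=N+4a_j,\qquad x_j=d_j+1.
\]
The states $x_j$ are the \emph{gates}. Choose $R\equiv2\pmod4$ within $4$ of $16\sigma N^3/(13(1-\sigma))$, and let $M=R+1$.

Let $\xi^*$ equal $N^2$ at state $0$ and vanish elsewhere. For the baseline data $(f^0,g^0)$ defined next, let $b^0$ be given by \eqref{e:b} with $\xi=\xi^*$, and let $u^0=g^0+\sigma b^0$. For a parameter $0\le s\le1/4$ and $y<R$, set
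\[
 g^0(y+1)-g^0(y)=1-\frac{y}{4R}-s\ind\{y\ge R/2\}.
\]
These slopes lie between $1/2$ and $1$. Set $\gamma f^0(d_j)=e_j$ and $\gamma f^0(R)=N^{-4}$, and put the remaining mass at $M$. We now choose the $e_j$, $s$, and $g^0(M)$.

Any two demands add up to more than $2N$. So for $y\le2N$,
\[
 u^0(y)=g^0(y)+\sigma\sum_{j:\,d_j<y}e_j\,[g^0(y-d_j)-N^2].
\]
Choose $e_1,\ldots,e_n$ successively so that $u^0(x_j)=1/2$. Without its $j$-th term, this expression increases from the previous gate, or from $0$, to a value above $1/2$ at $x_j$. Hence $e_j>0$. The equation at $x_n$ gives
\[
 \mu:=\sum_je_j=\frac{1+o(1)}{\sigma N}.
\]
So $f^0$ is a probability law. It does not depend on $s$.

Counting how many demands are needed to cover a distance gives $\rho^0(R)=N^{-4}$ and
\begin{equation}\label{e:tails}
\begin{aligned}
 \rho^0[0,R]&=\Theta(N^{-1}),&\rho^0[2N,R]&=O(N^{-2}),\\
 \rho^0[3N,R]&=O(N^{-3}),&\rho^0[R/2,R]&=O(N^{-4}),
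\end{aligned}
\end{equation}
where $\rho^0[\cdot,\cdot]$ denotes a sum over the interval. By \eqref{e:b}, $b^0(M)-b^0(R)$ lies between $\mu/2-N^{-2}$ and $O(1/N)$. So
\[
 \Delta:=(1-\sigma)\,[b^0(M)-b^0(R)]/2=\Theta(1/N).
\]
Moreover, $b^0(R)=(1+o(1))\mu g^0(R)$, which gives
\[
 (1-\sigma)b^0(R)=(1+o(1))\,N^2(14-8s)/13.
\]
Both $b^0(R)$ and $b^0(M)$ are affine in $s$. We can therefore solve for a rational $s\in(0,1/4)$ such that
\begin{equation}\label{e:bracket}
 \tfrac12+(1-\sigma)b^0(y)=
 \begin{cases}N^2-\Delta,&y=R,\\ N^2+\Delta,&y=M.\end{cases}
\end{equation}
Since $\rho^0(0)=0$, $b^0$ does not involve $g^0(M)$. Choose this last value so that $u^0(M)=u^0(R)$. The last slope of $g^0$ is then negative, so all its second differences are at most $-1/(4R)$. Finally, set $K=u^0(R)-1/2$.

The baseline has the following properties.
\begin{itemize}
\item[(P1)] $u^0$ equals $0$ at state $0$ and $1/2$ at the gates, and is at least $1$ elsewhere. Also, $u^0(y)\ge y/5$ for $y\ge2N$.
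\item[(P2)] $u^0(R)-u^0(y)\ge(R-y)/3$ for $y<R$.
\item[(P3)] $\|b^0\|=O(N^2)$, and $b^0(y)=O(N)$ for $y=O(N)$.
\end{itemize}
For (P1), $u^0(1)=1$, and up to $2N$ every step of $u^0$ that does not enter a gate is at least $1/2$. Beyond $2N$, \eqref{e:tails} gives $u^0(y)\ge(y-x_n)/2-O(1)$. For (P2), the steps on $[3N,R]$ are at least $1/2-O(1/N)$, while $u^0=O(N)$ on $[0,3N]$. Property (P3) follows from \eqref{e:b} and \eqref{e:tails}.

\emph{Step 4: Wiring the circuit.} For $v\in\mathbb R^2$, define
\[
 \lambda_j(v)=v_1-N^4\rho^0[x_j,R-1]\,(v_2-v_1).
\]
The forms $\lambda_1,\lambda_2$ are linearly independent, because their two interval sums differ by $e_2>0$. Choose $Z$ so that $|\lambda_1|,|\lambda_2|\le Z/2$ whenever $\|v\|\le N^3$. Let $L$ be the inverse of the map $v\mapsto(Z/2+\lambda_1(v),\,Z/2+\lambda_2(v))$. Lemma~\ref{l:net} now gives a network $(\beta,A)$ for $\Psi$.

Let $\nu>0$ be small. We write $O_*$ for bounds whose constants do not depend on $\nu$ and are at most exponential in a polynomial of the input size. Put
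\[
 \beta_1'=\beta_2'=\nu Z/2,\qquad A'_{21}=0.
\]
For $j\ge3$, put $\beta'_j=\beta_j$, $A'_{ji}=A_{ji}/\nu$ if $i\le2$, and $A'_{ji}=A_{ji}$ otherwise. Obtain $f$ from $f^0$ by moving the following masses away from $M$:
\begin{itemize}
\item $\nu^4$ to the demand $0$;
\item $\nu^4A'_{ji}$ to the demand $x_j-x_i$, for each $i<j$;
\item $\nu^5$ to each of the demands $R-x_{n-1}$ and $M-x_n$.
\end{itemize}
The total mass moved is $O_*(\nu^3)$. Let $u^*=u^0$, except that
\[
 u^*(x_j)=\tfrac12-\sigma\gamma\nu^4\beta'_j.
\]
Define $g$ by $g(0)=0$ and the triangular linear system $g+\sigma b^*=u^*$, where $b^*$ is given by \eqref{e:b} with $\xi=\xi^*$.

Then $\rho,g,b^*,u^*$ differ from their baseline values by $O_*(\nu^3)$. For small $\nu$, $g$ is strictly concave, and all estimates of Step 3 hold up to $O_*(\nu^3)$. The equalities $u^*(R)=u^*(M)=K+1/2$ remain exact. Our instance is $(f,g,K)$.

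Distances below $N$ can be covered only by the first two kinds of new demands. The differences $x_j-x_i$ are distinct and below $N$. Hence, with $A'_{jj}=1$,
\begin{equation}\label{e:near}
 \rho(x_j-x_i)=\gamma\nu^4[A'_{ji}+O_*(\nu^2)],\quad i\le j.
\end{equation}
All demands below $R$ are multiples of $4$, except the two of mass $\nu^5$. These have residues $1$ and $2$, and both exceed $R/2$. So a sequence of demands adding up to $R-x_j$ contains the first of them exactly once, and one adding up to $M-x_j$ contains the second exactly once. The remaining distance is less than $N$. Thus
\begin{equation}\label{e:far}
\begin{aligned}
 \rho(R-x_j)&=\gamma\nu^5[\ind\{j=n-1\}+O_*(\nu^3)],\\
 \rho(M-x_j)&=\gamma\nu^5[\ind\{j=n\}+O_*(\nu^3)].
\end{aligned}
\end{equation}

\emph{Step 5: In every MPE, only state $0$ and the gates order.} Fix any MPE. Put $\tilde\xi=\xi-\xi^*$, $\tilde b=b-b^*$, and $\theta=\max u-K$. Then $u=u^*+\sigma\tilde b$, and
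\begin{equation}\label{e:dev}
 \tilde b(y)=\sum_{d<y}\rho(d)\,[\tilde\xi(y-d)-\tilde\xi(0)].
\end{equation}
In particular, $\|\tilde b\|=O(1/N)\|\tilde\xi\|$. If $x$ orders up to $y>x$ with positive probability, then
\begin{equation}\label{e:order}
 0\le u(y)-K-u(x)\le\tfrac12-u^*(x)+2\|\tilde b\|.
\end{equation}
With \eqref{e:xi}, (P1), and (P3), this gives $\|\tilde\xi\|\le O(N^2)+O(1/N)\|\tilde\xi\|$. So $\|\xi\|=O(N^2)$ and $\|\tilde b\|=O(N)$.

By \eqref{e:order} and (P1), only states $x=O(N)$ order. Thus $\tilde\xi$ vanishes at all other states. By (P2), every maximizer of $u$ is $R-O(N)$. For $y$ in this range, \eqref{e:dev} and \eqref{e:tails} give
\begin{equation}\label{e:top}
 \tilde b(y)=-\rho[0,R]\,\tilde\xi(0)+O(N^{-2}).
\end{equation}
Applying (P2) again, the maximizers lie in $\{R,M\}$, and every order goes to one of them. There, $b=\Theta(N^2)$, whereas $b(x)=O(N)$ at ordering states. So \eqref{e:xi} gives $\xi\ge0$ and
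\begin{equation}\label{e:switch}
 u(x)>\theta\Rightarrow\xi(x)=0,\qquad u(x)<\theta\Rightarrow\xi(x)\ge2.
\end{equation}

Now consider state $0$, where $u(0)=b(0)=0$. For a maximizer $y$, we have $\theta=1/2+\sigma\tilde b(y)$. By \eqref{e:bracket}, the bracket in \eqref{e:xi} equals
\begin{equation}\label{e:zero}
 N^2\pm\Delta+\tilde b(y)+O_*(\nu^3),
\end{equation}
with the minus sign for $y=R$ and the plus sign for $y=M$.

Suppose that $\theta\le0$. Then $\tilde b(y)\le-1/2$, so \eqref{e:top} gives $\tilde\xi(0)>0$. But \eqref{e:zero} gives $\xi(0)<N^2$, a contradiction. Hence $\theta>0$, and state $0$ orders with probability one. By \eqref{e:top} and \eqref{e:zero},
\[
 \tilde\xi(0)=O(1/N),\qquad\theta=\tfrac12+O(N^{-2}).
\]
Since $\xi\ge0$, \eqref{e:dev} gives $\tilde b\ge-O(N^{-2})$ everywhere. By (P1) and \eqref{e:switch}, $\xi$ vanishes except at $0$ and the gates.

\emph{Step 6: Reading off the fixed point.} Write $\xi_j=\xi(x_j)$ and $v=(\xi_{n-1},\xi_n)$. Then $\|v\|\le N^3$. By \eqref{e:far} and \eqref{e:dev},
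\begin{align*}
 \tilde b(R)&=-\rho[0,R-1]\,\tilde\xi(0)+\gamma\nu^5[v_1+O_*(\nu^3)],\\
 \tilde b(M)&=-\rho[0,R]\,\tilde\xi(0)+\gamma\nu^5[v_2+O_*(\nu^3)].
\end{align*}
Suppose that $M$ is the only maximizer of $u$. Then $\tilde b(M)>\tilde b(R)$, so $\rho(R)\tilde\xi(0)\le O_*(\nu^5)$. But \eqref{e:zero} gives
\[
 (1+\rho[0,R])\,\tilde\xi(0)=\Delta+O_*(\nu^3).
\]
This is impossible for small $\nu$. The case in which $R$ is the only maximizer is excluded in the same way, with the signs reversed. So $\tilde b(R)=\tilde b(M)$, which means that
\[
 \tilde\xi(0)=\gamma\nu^5[N^4(v_2-v_1)+O_*(\nu^3)].
\]

At a gate, $u(x_j)-\theta=u^*(x_j)-\frac12+\sigma[\tilde b(x_j)-\tilde b(R)]$. Substituting \eqref{e:near}, \eqref{e:dev}, and the formulas just obtained gives
\begin{gather*}
 u(x_j)-\theta=\sigma\gamma\nu^4(\xi_j-\tau_j),\\
 \tau_j=\beta'_j+\nu\lambda_j(v)-\sum_{i<j}A'_{ji}\xi_i+O_*(\nu^2).
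\end{gather*}
If $\tau_j\le2$, then \eqref{e:switch} rules out $\xi_j<\tau_j$, and it allows $\xi_j>\tau_j$ only when $\xi_j=0$. Hence $\xi_j=\tau_j^+$ whenever $\tau_j\le2$.

For $j=1,2$, this gives $\xi_j/\nu=Z/2+\lambda_j(v)+O_*(\nu)$. Let $\zeta$ be the exact network values on the input $L^{-1}v$. Induction on $j\ge3$ gives $\tau_j\le1+O_*(\nu)\le2$ and $\xi_j=\zeta_j+O_*(\nu)$. At the last two gates, this says that
\[
 v=\Phi(\mathrm{cl}\,v)+O_*(\nu).
\]
So $\mathrm{cl}\,v$ has residual $O_*(\nu)$. A number $\nu$ of polynomial bit size meets all the smallness conditions above and makes this residual less than $2^{-q}$. The instance has $O(N^3)$ states. Both its construction and the recovery of $v$ from the MPE take polynomial time. \hfill$\square$

\section{Numerical Example}

We return to the instance of \cite{Esh}. It has $M=2$, $c=500$, $h=50$, $p=900$, $\sigma=0.3$, and $\gamma=0.9$. The demands $0,1,2$ have probabilities $0.3,0.2,0.5$. Then
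\begin{gather*}
 g=(0,115,40),\qquad H=(0,155.5,148),\\
 \kappa=(0,-80.5,-28),\qquad S=1.
\end{gather*}
One pass of \eqref{e:fill} gives $W_0=(-1555/9,\,-1555/9,\,-145)$. By Theorem~\ref{th:main}(iii), $R_1=2$, $m=1053$, and $z(0)=z(1)=-502/9$. At stocks $0$ and $1$, the manager therefore orders up to $2$ with probability
\[
 \frac{z(1)-\kappa(1)}{\kappa(2)-\kappa(1)}=\frac{89}{189}\approx0.47,
\]
and up to $1$ otherwise. Her QH values at stocks $0,1,2$ are $1053$, $1553$, and $2053$.

These are the policy $\pi_1^*$ and the values that \cite{Esh} obtained by simulation. The naive value at stock $0$ is $830.5$, in line with Theorem~\ref{th:main}(iv). The example also shows that a ladder need not be the most profitable MPE, since \cite{Esh} reports another MPE with value $1064.125$.

\section{Conclusion and Future Directions}

Under present bias, the form of the ordering cost decides whether inventory control is tractable. With linear costs, ladders take the place of base-stock policies, and they can be computed and learned efficiently. With a fixed cost, a single product with i.i.d.\ demand and concave profit already gives a PPAD-hard problem.

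Several questions remain open. Our reduction uses exponentially precise data and a general concave profit. It does not rule out an algorithm polynomial in $1/\epsilon$, or one for linear prices and holding costs together with a fixed cost. We also do not know the complexity of finding the most profitable MPE when $K=0$, or whether the critic-actor iterates of \cite{Esh} converge on every linear model.

\end{document}
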